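# A Two-Step Proof of the Master Theorem for Differentially Private Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The master theorem of He and Zhou reduces differentially private natural policy gradient to private regression. We prove its utility guarantee with two inequalities and no auxiliary lemma. The first bounds the average of the fitted advantages at every context and action. The second transfers this bound to all comparator policies with one change of measure. The published statement needs two corrections: a factor of 2 in the optimization term, and an oracle guarantee that holds in all rounds simultaneously. We show that both are necessary and that the corrected constant is optimal. We also give short proofs of the companion results for general function classes and for private REBEL, the latter with better constants.

## 1 Introduction

Natural policy gradient (NPG) [6] improves a policy by repeatedly regressing its advantage function on its score. This makes it well suited to sensitive data, since the regression can be handed to a differentially private (DP) solver. He and Zhou [1] analyze the resulting algorithm, DP-NPG. Their master theorem bounds its average suboptimality by an optimization term plus the regression errors, weighted by a coverage coefficient. All of their sample complexity bounds for DP-NPG pass through this theorem.

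**Contribution.** We ask: *how little is needed to prove the master theorem?* Existing proofs fix a comparator policy and account for its regret round by round. We average over the rounds first. The average fitted advantage is a Riemann sum for a log-likelihood ratio, so it is small at every context and action. After this, only one regression residual remains, and the comparator enters in the last line. The proof needs no KL potential, descent lemma or round-by-round regret decomposition.

The statement printed in [1] is false as written. We prove the corrected statement under the same regularity assumptions and with the same learning rate (Theorem 1). Propositions 1 and 2 show that neither correction can be avoided. We then recover the general-function-class bound of [1] without Freedman's inequality, and its REBEL bound in a few lines.

**Related work.** The closest result is the NPG regret lemma of Agarwal, Kakade, Lee and Mahajan [2], proved with a KL potential. He and Zhou [1, Appendix F.1] carry out that calculation inside an expectation over the comparator. Li, Zhang and Jiang [3, Lemma 3] give a recent version for offline learning. Both [2] and [3] have the correct constant.

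Our first inequality rests on the same idea as [2], a first-order expansion of the log-policy. Comparing with each action separately is familiar from exponential weights [7]. Our simplification lies in how these ingredients are arranged.

The privacy argument is parallel composition [10], as in [1]. Our treatment of the exponential mechanism [9] follows the exponential-moment method for Gibbs posteriors [8]. Attias et al. [5] prove a private regression bound of the same order in the realizable case. REBEL and its original analysis are due to Gao et al. [4].

## 2 Preliminaries

**Policy optimization.** Contexts $x$ are drawn from $\rho$. Actions lie in a set $\mathcal Y$ of size $K\ge2$, and rewards satisfy $|r(x,y)|\le R_{\max}$. For a policy $\pi$, write $\mathbb E_\pi$ for expectation over $x\sim\rho$ and $y\sim\pi(\cdot|x)$. Set
$$J(\pi)=\mathbb E_\pi[r],\qquad \|f\|_\pi=(\mathbb E_\pi[f^2])^{1/2}.$$
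The coverage of a comparator $\pi^*$ by a base policy $\mu$ is $C_{\mu\to\pi^*}=\sup_{x,y}\pi^*(y|x)/\mu(y|x)$. We consider comparators for which it is finite.

**DP-NPG.** Given policies $\pi_\theta$ with $\theta\in\mathbb R^d$, start at $\theta_1=0$ and write $\pi_t=\pi_{\theta_t}$. Round $t=1,\dots,T$ has three steps.

1. Take $m$ fresh users. For each, draw $x_i\sim\rho$, $y_i\sim\mu(\cdot|x_i)$ and $y_i'\sim\pi_t(\cdot|x_i)$, and set $z_i=r(x_i,y_i)-r(x_i,y_i')$.
2. Pass these records and $\theta_t$ to a regression oracle, which returns $w_t$ using fresh randomness.
3. Set $\theta_{t+1}=\theta_t+\eta w_t$.

The true and fitted advantages in round $t$ are
$$A_t(x,y)=r(x,y)-\mathbb E_{y'\sim\pi_t(\cdot|x)}r(x,y'),\qquad g_t(x,y)=w_t^\top\nabla\log\pi_t(y|x).$$
Their averages over $t\in[T]$ are $\bar A$ and $\bar g$. We write
$$\mathrm{Gap}(\pi^*)=J(\pi^*)-\frac1T\sum_{t=1}^TJ(\pi_t).$$

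**Differential privacy.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP [11] if
$$\mathbb P[\mathcal M(D)\in S]\le e^\epsilon\,\mathbb P[\mathcal M(D')\in S]+\delta$$
for all events $S$ and all neighboring inputs $D,D'$. For the oracle, neighbors differ in one record. For DP-NPG they differ in one user, as in [1].

## 3 Differentially Private NPG

### 3.1 The Master Guarantee

The first assumption describes the oracle.

**Assumption 1 (Private regression).** For every $t$ and $\theta_t$, the oracle is $(\epsilon,\delta)$-DP. With probability at least $1-\zeta$, we have $\|A_t-g_t\|_\mu\le\mathrm{err}_t$ for all $t\in[T]$.

The second controls how far one update can move the scores.

**Assumption 2 (Regularity).** For all $x,y$, the map $\theta\mapsto\nabla\log\pi_\theta(y|x)$ is $\beta$-Lipschitz. Also, $\|w_t\|_2\le W$ for all $t$.

**Theorem 1 (Master theorem).** *Under Assumptions 1 and 2, DP-NPG is $(\epsilon,\delta)$-DP. Suppose that $\pi_1$ is uniform and $\eta=\sqrt{2\log K/(T\beta W^2)}$. Then, with probability at least $1-\zeta$, every comparator $\pi^*$ satisfies*
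$$\mathrm{Gap}(\pi^*)\le B+\frac{\sqrt{C_{\mu\to\pi^*}}}{T}\sum_{t=1}^T\mathrm{err}_t,\qquad B:=\sqrt{\frac{2\beta W^2\log K}{T}}.$$

The proof is in Appendix A.1.

**Remark 1 (The two corrections).** The bound in [1] has $B/2$ in place of $B$. The proof there correctly reaches $\log K/(\eta T)+\eta\beta W^2/2$, but each of these two terms equals $B/2$.

Also, [1] assumes an error bound $\mathrm{err}_t(m,\epsilon,\delta,\zeta)$ with probability $1-\zeta$ for each round separately. By a union bound, such an oracle satisfies Assumption 1 with $\mathrm{err}_t=\mathrm{err}_t(m,\epsilon,\delta,\zeta/T)$. Neither correction affects the rates in [1] beyond logarithmic factors.

**Remark 2 (What the proof gives).** The proof bounds $\mathrm{Gap}(\pi^*)$ by $B+\sqrt{C_{\mu\to\pi^*}}\,\|\bar A-\bar g\|_\mu$ on every run. Only the averaged residual matters, so errors from different rounds may cancel.

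### 3.2 Sharpness

The first correction is needed for every horizon, even with exact regression.

**Proposition 1 (Optimal constant).** *Let $K\ge3$, $T\ge1$ and $\beta,W>0$, and put $\ell=\log(K/2)$. There is an instance with $\pi_1$ and $\mu$ uniform that satisfies Assumptions 1 and 2 with $\zeta=0$ and $\mathrm{err}_t=0$, in which, for every $\eta>0$,*
$$\max_{\pi^*}\mathrm{Gap}(\pi^*)\ge\Big(1-\frac1{2\ell}\Big)\sqrt{\frac{2\beta W^2\ell}{T}}.$$

For $K=16$, the right side exceeds $1.54\,W\sqrt{\beta/T}$, whereas $B/2<1.18\,W\sqrt{\beta/T}$. As $K\to\infty$, its ratio to $B$ tends to 1. Hence $B$ cannot be replaced by $cB$ for any constant $c<1$.

The second correction is needed whatever constant multiplies $B$.

**Proposition 2 (Confidence level).** *Fix $\zeta\in(0,1)$. There is an instance with $\pi_1$ and $\mu$ uniform that satisfies Assumption 2, and a private oracle that has zero error with probability $1-\zeta$ in each round, for which*
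$$\mathbb P\big[\max_{\pi^*}\mathrm{Gap}(\pi^*)\ge\zeta/4\big]\to1\qquad\text{as }T\to\infty.$$

Both propositions are proved in Appendix A.2.

## 4 Applications

**General function classes.** Let $\mathcal W$ be a finite set of vectors of norm at most $W$. Let $R\ge2R_{\max}$ bound $|w^\top\nabla\log\pi_\theta(y|x)|$ for all $w\in\mathcal W$ and all $\theta,x,y$. The exponential mechanism draws $w_t=w$ with probability proportional to $e^{-\lambda L_t(w)}$, where
$$\lambda=\frac{\epsilon}{8R^2},\qquad L_t(w)=\sum_{i=1}^m\big(w^\top\nabla\log\pi_t(y_i|x_i)-z_i\big)^2.$$
The sampling rule in [1] is written with $R_{\max}$. We use $R$ because privacy requires a bound on both labels and predictions. Let $d_t(w)=\|A_t-w^\top\nabla\log\pi_t\|_\mu^2$.

**Corollary 1 (General function class).** *With this oracle, DP-NPG is $(\epsilon,0)$-DP. Let Assumption 2 hold, take $\pi_1$ and $\eta$ as in Theorem 1, and suppose $\min_{w\in\mathcal W}d_t(w)\le\alpha_{\mathrm{approx}}$ in every round. Then, with probability at least $1-\zeta$, every $\pi^*$ satisfies*
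$$\mathrm{Gap}(\pi^*)\le B+\sqrt{C_{\mu\to\pi^*}\Big(3\alpha_{\mathrm{approx}}+\Big(128+\frac{16}{\epsilon}\Big)\frac{R^2\log(|\mathcal W|/\zeta)}{m}\Big)}.$$

**Remark 3.** Write $C=C_{\mu\to\pi^*}$. A gap of $O(\alpha+\sqrt{C\alpha_{\mathrm{approx}}})$ is therefore reached with
$$N=mT=O\!\left(\Big(1+\frac1\epsilon\Big)\frac{CR^2\beta W^2\log K\,\log(|\mathcal W|/\zeta)}{\alpha^4}\right)$$
users, which is the rate in [1]. Because we average before applying a tail bound, no factor $\log T$ appears.

**Private REBEL.** DP-REBEL collects the same data, but its oracle returns $\theta_{t+1}$ directly. For this algorithm, define
$$f_t(x,y)=\frac1\eta\log\frac{\pi_{t+1}(y|x)}{\pi_t(y|x)},\qquad g_t(x,y)=f_t(x,y)-\mathbb E_{y'\sim\pi_t(\cdot|x)}f_t(x,y').$$

**Corollary 2 (DP-REBEL).** *Suppose the oracle is $(\epsilon,\delta)$-DP and that, with probability at least $1-\zeta$, for all $t$,*
$$\mathbb E\Big[\big(r(x,y)-r(x,y')-f_t(x,y)+f_t(x,y')\big)^2\Big]\le\mathrm{err}_t^2,$$
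*where $x\sim\rho$, $y\sim\mu(\cdot|x)$ and $y'\sim\pi_t(\cdot|x)$. Suppose also that $|g_t|\le M$, that $\pi_1$ is uniform, and that $\eta=\sqrt{\log K/(M^2T)}$. Then DP-REBEL is $(\epsilon,\delta)$-DP and, with probability at least $1-\zeta$, every $\pi^*$ satisfies*
$$\mathrm{Gap}(\pi^*)\le\frac32M\sqrt{\frac{\log K}{T}}+\frac{\sqrt{C_{\mu\to\pi^*}}}{T}\sum_{t=1}^T\mathrm{err}_t.$$

The corresponding constants in [1, Appendix D] are $2$ and $\sqrt{10}$, in place of $3/2$ and $1$. Both corollaries are proved in Appendix B.

## 5 Conclusion

The master theorem follows from a pointwise bound on the average fitted advantage and one change of measure. This gives the optimal constant, and the second step applies unchanged to REBEL. Our extremal example uses $d=T$ parameters, and we leave open the best bound when the dimension is fixed.

## Appendix A: Proofs for Section 3

### A.1 Proof of Theorem 1

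**Step 1: $\bar g\le B$ everywhere.** Fix $(x,y)$, and set $\theta(s)=\theta_t+(s-t)\eta w_t$ for $s\in[t,t+1]$. By Assumption 2, the derivative of $\log\pi_{\theta(s)}(y|x)$ on this interval is at least $\eta g_t(x,y)-\beta\eta^2W^2(s-t)$. Integrating over $[1,T+1]$ gives
$$\log K\ \ge\ \log\frac{\pi_{T+1}(y|x)}{\pi_1(y|x)}\ \ge\ \eta T\,\bar g(x,y)-\frac{T\beta\eta^2W^2}{2}.\tag{1}$$
For the given $\eta$, this says $\bar g(x,y)\le B$.

**Step 2: change of measure.** For any $\pi^*$, the definition of $A_t$ gives $\mathrm{Gap}(\pi^*)=\mathbb E_{\pi^*}[\bar A]$. Hence
$$\mathrm{Gap}(\pi^*)-B\ \overset{(a)}{\le}\ \mathbb E_{\pi^*}[\bar A-\bar g]\ \overset{(b)}{\le}\ \sqrt{C_{\mu\to\pi^*}}\,\|\bar A-\bar g\|_\mu\ \overset{(c)}{\le}\ \frac{\sqrt{C_{\mu\to\pi^*}}}{T}\sum_{t=1}^T\|A_t-g_t\|_\mu.\tag{2}$$
Here (a) is Step 1, (b) is Cauchy–Schwarz with $\pi^*\le C_{\mu\to\pi^*}\mu$, and (c) is the triangle inequality. Assumption 1 now gives the stated bound.

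**Privacy.** Suppose two inputs differ in one user, who is served in round $\tau$. Couple the two runs so that they agree before round $\tau$ and produce the same records for the other users in that round. Conditionally on the earlier rounds and on both batches, the two laws of $w_\tau$ satisfy the DP inequality. Later rounds involve only unchanged users, so they apply the same randomized map to $w_\tau$ in both runs, which preserves the inequality. Averaging over the conditioning shows that the whole sequence $(\theta_t)$ is $(\epsilon,\delta)$-DP. ∎

If the base policy varies with $t$, use the triangle inequality in $\|\cdot\|_{\pi^*}$ before changing measure. The same bound then holds with each round's own coverage coefficient.

### A.2 Proofs of Propositions 1 and 2

Both examples have a single context. Action 1 has reward $\Delta$, all other actions have reward 0, and $\pi^*$ plays action 1. With $p_t=\pi_t(1)$,
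$$A_t(1)=\Delta(1-p_t),\qquad A_t(y)=-\Delta p_t\ \ (y\ne1),\qquad \mathrm{Gap}(\pi^*)=\frac\Delta T\sum_{t=1}^T(1-p_t).\tag{3}$$
Both oracles ignore the data, so they are $(0,0)$-DP.

**Proof of Proposition 1.** Let $d=T$, $a=\sqrt{2\ell/(\beta T)}$ and $\Delta=\beta aW$. Define
$$u(\theta)=\frac\beta2\sum_{j=1}^T(\theta^{(j)}-a)^2,\qquad p(\theta)=\tfrac12e^{-u(\theta)},$$
where $\theta^{(j)}$ is the $j$th coordinate. Let $\pi_\theta$ give probability $p(\theta)$ to action 1 and split the rest equally. Since $u(0)=\ell$, the policy $\pi_1$ is uniform.

We first check smoothness. The Hessian of $\log p$ is $-\beta I$. With $q=p/(1-p)$,
$$\nabla\log(1-p)=q\nabla u,\qquad \nabla^2\log(1-p)=q\beta I-q(1+q)\nabla u\nabla u^\top.$$
We have $1/q=2e^u-1\ge1+2u$, so $q\le1$ and $2uq\le1-q$. Since $\|\nabla u\|^2=2\beta u$, the rank-one term has norm at most $\beta(1-q^2)$. All eigenvalues of the Hessian therefore lie in $[-\beta,\beta]$.

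Let the oracle return $w_t=W(1-p_t)e_t$, where $e_t$ is the $t$th basis vector. Then $\|w_t\|\le W$, and coordinates $t,\dots,T$ of $\theta_t$ are zero for every $\eta$. In particular, $e_t^\top\nabla u(\theta_t)=-\beta a$. This gives $g_t(1)=\Delta(1-p_t)$ and $g_t(y)=-\Delta p_t$ for $y\ne1$. By (3), the regression is exact.

The zero coordinates also give $u(\theta_t)\ge\ell(T-t+1)/T$. Hence
$$\frac1T\sum_{t=1}^Tp_t\le\frac1{2T}\sum_{j=1}^Te^{-\ell j/T}\le\frac12\int_0^1e^{-\ell s}\,ds\le\frac1{2\ell}.$$
Substituting this and $\Delta=\sqrt{2\beta W^2\ell/T}$ into (3) completes the proof. ∎

**Proof of Proposition 2.** Take $K=2$, $\pi_\theta(1)=1/(1+e^{-\theta})$ and $\Delta=\zeta$. Independently in each round, let $w_t=\zeta$ with probability $1-\zeta$ and $w_t=-1$ otherwise. Assumption 2 holds with $\beta=1/4$ and $W=1$. The two scores are $1-p_t$ and $-p_t$, so by (3) the choice $w_t=\zeta$ has zero error.

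However, $\mathbb E[w_t]=-\zeta^2<0$. By the strong law of large numbers, almost surely $\sum_{s<t}w_s<0$ for all large $t$. For these $t$ we have $p_t<1/2$, whatever the learning rate. By (3), $\liminf_{T\to\infty}\mathrm{Gap}(\pi^*)\ge\zeta/2$ almost surely. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Corollary 1

Changing one record changes each $L_t(w)$ by at most $4R^2$. It therefore changes each sampling probability by a factor of at most $e^{8\lambda R^2}=e^\epsilon$. Privacy follows as in Appendix A.1.

For utility, condition on the rounds before $t$. Let $v$ minimize $d_t$ over $\mathcal W$, and put $s=\min\{\lambda,1/(64R^2)\}$. Given the batch, each $w\in\mathcal W$ is drawn with probability at most
$$\min\big\{1,e^{-\lambda(L_t(w)-L_t(v))}\big\}\le e^{-s(L_t(w)-L_t(v))}.$$
The difference $L_t(w)-L_t(v)$ is a sum of $m$ independent copies of $\xi=(h_w-z)^2-(h_v-z)^2$, where $h_w=w^\top\nabla\log\pi_t(y|x)$. Since $\mathbb E[z|x,y]=A_t(x,y)$ and $|\xi|\le4R|h_w-h_v|$,
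$$\mathbb E\xi=d_t(w)-d_t(v),\qquad \mathbb E\xi^2\le32R^2\big(d_t(w)+d_t(v)\big).$$
Also $|s\xi|\le4sR^2\le1$, so $e^{-s\xi}\le1-s\xi+s^2\xi^2$. Using $32sR^2\le1/2$, we obtain
$$\mathbb E e^{-s\xi}\le1-\tfrac s2\big(d_t(w)-3d_t(v)\big).$$
Averaging over the batch gives
$$\mathbb P[w_t=w\mid\text{earlier rounds}]\le\exp\Big(-\frac{sm}2\big(d_t(w)-3\alpha_{\mathrm{approx}}\big)\Big).$$

Thus $Z_t=\frac{sm}2(d_t(w_t)-3\alpha_{\mathrm{approx}})$ satisfies $\mathbb Ee^{Z_t}\le|\mathcal W|$. By convexity, the same holds for the average of $Z_1,\dots,Z_T$. Markov's inequality then gives, with probability at least $1-\zeta$,
$$\frac1T\sum_{t=1}^Td_t(w_t)\le3\alpha_{\mathrm{approx}}+\frac{2\log(|\mathcal W|/\zeta)}{sm}.$$
Finally, $2/s\le(128+16/\epsilon)R^2$ and $\|A_t-g_t\|_\mu=\sqrt{d_t(w_t)}$. Inequality (2) holds on every run, and concavity of the square root completes the proof. ∎

### B.2 Proof of Corollary 2

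Privacy follows as in Appendix A.1.

By definition, $\pi_{t+1}\propto\pi_te^{\eta g_t}$ at each context. Hoeffding's lemma [12] states that $\mathbb Ee^{\eta X}\le e^{\eta^2M^2/2}$ when $\mathbb EX=0$ and $|X|\le M$. The normalizing constant is therefore at most $e^{\eta^2M^2/2}$, so
$$\log(\pi_{t+1}/\pi_t)\ge\eta g_t-\eta^2M^2/2.$$
Summing gives (1) with $M^2$ in place of $\beta W^2$. Hence $\bar g\le\frac32M\sqrt{\log K/T}$ everywhere, and (2) holds with this value in place of $B$.

It remains to note that
$$(A_t-g_t)(x,y)=\mathbb E_{y'\sim\pi_t(\cdot|x)}\big[r(x,y)-r(x,y')-f_t(x,y)+f_t(x,y')\big].$$
Jensen's inequality gives $\|A_t-g_t\|_\mu\le\mathrm{err}_t$ on the assumed event. ∎

## Appendix C: Limitations

The earlier proofs of the master bound are already short, and ours uses the same two analytic facts: smoothness of the log-policy and Cauchy–Schwarz. The saving for Theorem 1 is therefore modest. It is larger for the two corollaries, which replace Appendices F.2 and G of [1]. Proposition 1 concerns the worst oracle permitted by the assumptions, so a particular solver may do better. We do not revisit the results of [1] on vanilla policy gradient.
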